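\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\title{\bf Sampling for Symmetric Gaussian Mixtures:\\ A Short Proof of Polynomial-Time Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mou, Ho, Wainwright, Bartlett and Jordan that the Reflected Metropolis-Hastings Random Walk (RMRW) mixes in polynomial time for the power posterior of a symmetric two-component Gaussian mixture. The proof works with the actual posterior on all of $\R^d$, and compares only a one-dimensional marginal with its population version. For a fixed power $\beta$, it improves the mixing time from $d^{1.5}(d+\|\theta_0\|^2)^{4.5}$ to $d(1+\|\theta_0\|)^4(d+\|\theta_0\|^2)$, and the sample size from $d(d+\|\theta_0\|^2)$ to $d+\|\theta_0\|^2$, up to logarithms. Our bound is polynomial in $\beta$. The original statement omits such a factor, and we show that one is necessary.
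\end{abstract}

\section{Introduction}

Posterior distributions in mixture models are multi-modal, so the theory of log-concave sampling does not apply to them. The basic example is the mixture $\frac12\N(\theta_0,I_d)+\frac12\N(-\theta_0,I_d)$. Mou et al.~\cite{Mou} showed that its power posterior can be sampled in polynomial time, whatever the separation of the means, by a Metropolis random walk with random sign flips.

Their analysis is long because it is carried out for the population posterior on a bounded cylinder. A Poincar\'e inequality on the cylinder is converted to isoperimetry by the Buser--Ledoux inequality, and a $d$-dimensional uniform law of large numbers transfers the resulting conductance bound to the data. The mass outside the cylinder is handled by $s$-conductance and by tail bounds. These in turn use the Langevin diffusion and the contraction and concentration inequalities for empirical processes.

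Cheng et al.~\cite{Cheng} later studied the Langevin algorithm for the same posterior, again by perturbing the population posterior on a cylinder. The general theory of Metropolis chains has also advanced: Andrieu et al.~\cite{ALPW} obtain spectral gaps from isoperimetry without restricting the state space, and Andrieu and Power~\cite{AP} obtain them from Poincar\'e inequalities. Such results take a functional inequality for the target as input, and that inequality is the main difficulty here. We know of no other proof of the theorem in~\cite{Mou}.

\subsection{Contributions}

As in~\cite{Mou}, we split $\theta$ into its coordinate $a$ along $\theta_0$ and the remainder $z$, and combine inequalities for the marginal and conditional laws. Three changes shorten the proof.
\begin{itemize}
\item We treat the conditional law of $z$ directly for the observed data. All that is needed from the data is a bound on the top eigenvalue of the noise covariance, and the resulting isoperimetric constant is dimension-free.
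\item We use the population only for the marginal of $a$. The comparison takes Jensen's inequality and a union bound over a grid in an interval.
\item We work in $L^1$ and on the whole space. Isoperimetry then gives ordinary conductance for the actual chain, with no passage through Poincar\'e inequalities and no second Markov chain.
\end{itemize}
As a result, the Buser--Ledoux inequality, empirical process theory, stochastic calculus and $s$-conductance all disappear. We use no result of~\cite{Mou}, and rely only on three classical facts stated at the start of Section~\ref{sec:proofs}.

Several ideas are borrowed. The way we combine marginal and conditional laws is an $L^1$ form of Lemma~1 in~\cite{Mou}, which has predecessors for log-Sobolev inequalities~\cite{GOVW,Lel}. The acceptance and overlap bounds follow~\cite{ALPW}, and the conductance argument follows~\cite{LS}. Positivity of the Metropolis kernel is due to Baxendale~\cite{Bax}, and the first accepted move serves as a warm start in~\cite{BC,ALPW}. We include proofs of all these steps.

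\subsection{Organization and notation}

Sections~\ref{sec:setup} and~\ref{sec:main} describe the model, the algorithm and the main result. Sections~\ref{sec:geometry} and~\ref{sec:conductance} state the intermediate results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} concludes, and the appendix proves a lower bound that is not needed for the main theorem.

\paragraph{Notation.} The letters $c,C,C_1,C_2$ denote universal positive constants, and $x\lesssim y$ means $x\le Cy$. We write $x_\pm=\max(\pm x,0)$. The density of $\N(0,sI)$ is $\varphi_s$, and $\varphi=\varphi_1$. The words increasing and decreasing are meant in the weak sense. A \emph{test function} is a bounded $C^1$ function with bounded gradient.

\section{Problem set-up}\label{sec:setup}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f_{\theta_0}$, where
\[
f_\theta(x)=\tfrac12\varphi(x-\theta)+\tfrac12\varphi(x+\theta)=\varphi(x)\,e^{-\|\theta\|^2/2}\cosh(\theta^\top x).
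\]
Under the flat prior, the power posterior is $\pi(\theta)\propto\prod_i f_\theta(X_i)^{\beta/n}\propto e^{-U(\theta)}$, with
\[
U(\theta)=\beta\Big(\tfrac12\|\theta\|^2-F(\theta)\Big),\qquad F(\theta)=\frac1n\sum_{i=1}^n\log\cosh(\theta^\top X_i).
\]
For every data set, $F$ is even, convex and nonnegative. It does not depend on the signs of the $X_i$, so we may assume that $X_i=\theta_0+\xi_i$ with $\xi_i$ i.i.d.\ $\N(0,I_d)$. The population versions of $F$ and $U$ are $F_0=\E F$ and $U_0=\E U$.

Put $\rho=\|\theta_0\|$ and $R=\rho+2$. Choose coordinates in which $\theta_0=\rho e_1$, and write $\theta=(a,z)\in\R\times\R^{d-1}$. We denote by $\E_a$ the expectation under $\pi$ conditional on $a$, and define the unnormalized marginals
\[
p(a)=\int e^{-U(a,z)}\,dz,\qquad p_0(a)=\int e^{-U_0(a,z)}\,dz .
\]
When $d=1$, the variable $z$ and integrals over it are omitted.

\section{Polynomial-time mixing of RMRW}\label{sec:main}

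\subsection{The algorithm}

The RMRW algorithm of~\cite{Mou} with step size $\eta$ starts from $\theta^{(0)}\sim\N(0,I_d)$. At a state $x$, it draws a proposal $y$ with density $\psi(x,\cdot)$ and accepts it with probability $\alpha(x,y)$, where
\[
\psi(x,y)=\tfrac12\varphi_\eta(y-x)+\tfrac12\varphi_\eta(y+x),\qquad \alpha(x,y)=\min\{1,e^{U(x)-U(y)}\}.
\]
Otherwise it stays at $x$. The transition kernel $P$ is reversible with respect to $\pi$. The mixing time $T(\eps)$ is the first $t\ge1$ at which the law of $\theta^{(t)}$ is within $\eps$ of $\pi$ in total variation.

\subsection{Bound on the mixing time}

\begin{theorem}[Mixing time of RMRW]\label{thm:main}
Let $\beta>0$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:n}
n\ge C_1\big(d+\beta^2(d+\rho^2)\big)\log(R/\delta).
\end{equation}
Then with probability at least $1-\delta$, for all $\eps\in(0,1)$ and all step sizes $\eta=1/(\beta m)$ with $m\ge d$,
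\begin{equation}\label{eq:T}
T(\eps)\le C_2\,(1+\beta)^5R^4\,m\,\Big(d\log(2m)+\rho^2+\log\frac1\eps\Big).
\end{equation}
\end{theorem}
\noindent The proof is completed in Section~\ref{sec:final}.

Let us compare this with Theorem~1 of~\cite{Mou}, which leaves the step size unspecified and asserts that
\begin{equation}\label{eq:old}
T(\eps)\lesssim d^{3/2}(d+\rho^2)^{9/2}\log^{11/2}\frac1\eps
\quad\text{when}\quad
n\ge C d\big(\beta^2(1+\rho^2)+d\big)\log\frac{d(1+\rho)}{\delta}.
\end{equation}
Here we take $\eps,\delta\le1/2$, so that the logarithms stay away from zero. The condition in~\eqref{eq:old} implies~\eqref{eq:n} for every $\beta$. With $m=d$, the bound~\eqref{eq:T} implies
\[
T(\eps)\lesssim(1+\beta)^5\,d^{3/2}(d+\rho^2)^3\log\frac1\eps .
\]
Thus~\eqref{eq:old} holds as written whenever $\beta\lesssim(d+\rho^2)^{3/10}$, and it holds for all $\beta$ with the factor $(1+\beta)^5$. Some such factor is unavoidable, because~\eqref{eq:old} is false if it is read as uniform in $\beta$.

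\begin{proposition}\label{prop:lower}
Let $d=1$ and $\theta_0=0$, and fix $\beta\ge C$. Almost surely, for all large $n$, we have $T(1/4)\ge c\beta^{1/8}$ for every step size $\eta>0$.
\end{proposition}
\noindent This is proved in Appendix~\ref{app:lower}.

\subsection{Proof sketch}

\paragraph{Step 1:} Given $a$, the posterior is close enough to log-concave to have good isoperimetry. The population marginal $p_0$ is unimodal on $[0,\infty)$, and $p$ is comparable to it on $[0,R]$. Beyond $R$, the function $p$ decays at a Gaussian rate.

\paragraph{Step 2:} These facts give an isoperimetric inequality on the half-space $\{a\ge0\}$. Since $\pi$ is exactly even, we can state it for even functions, which do not detect the barrier between the two modes.

\begin{theorem}\label{thm:iso}
Under condition~\eqref{eq:n}, with probability at least $1-\delta$, every even bounded Lipschitz function $f:\R^d\to\R$ satisfies
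\begin{equation}\label{eq:iso}
\E_\pi|f-\E_\pi f|\le D\,\E_\pi\|\nabla f\|,\qquad\text{where } D=C(1+\beta)^2R^2/\sqrt\beta .
\end{equation}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-iso}.

\paragraph{Step 3:} Convexity of $F$ bounds the acceptance probability from below at every point, so~\eqref{eq:iso} yields a spectral gap on even functions. This suffices, because the law of the chain is even once a move has been accepted.

\section{Isoperimetry of the power posterior}\label{sec:geometry}

\subsection{A one-dimensional inequality}

Both the conditional and the marginal laws are handled by the following elementary inequality of Hardy type.

\begin{lemma}\label{lem:hardy}
Let $w$ be a positive continuous function on an interval containing $t_0$, and let $K,r>0$. Suppose that
\begin{equation}\label{eq:decay}
w(t)\le K\,w(s)\,e^{-\beta(|t-s|-r)_+^2/2}\qquad\text{whenever $s$ lies between $t_0$ and $t$.}
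\end{equation}
Then $\int|g-g(t_0)|\,w\le K(r+2/\sqrt\beta)\int|g'|\,w$ for every Lipschitz function $g$.
\end{lemma}

\subsection{Conditional and marginal laws}

Define the event
\[
\Ev=\Big\{\frac1n\sum_{i=1}^n\xi_i\xi_i^\top\preceq\Big(1+\frac1{1+\beta}\Big)I_d\Big\}.
\]
The first two derivatives of $\log\cosh$ are bounded by one. Hence, for any unit vector $v$, we have $|\partial_vF|\le\frac1n\sum_i|v^\top X_i|$ and $\partial_v^2F\le\frac1n\sum_i(v^\top X_i)^2$. On $\Ev$, it follows that
\begin{equation}\label{eq:derivs}
\|\nabla F\|\le R,\qquad\|\nabla_zF\|\le2,\qquad\nabla_z^2U\succeq-I\qquad\text{on all of }\R^d .
\end{equation}
The same bounds hold for $F_0$ and $U_0$.

\begin{lemma}\label{lem:cond}
On $\Ev$, for every $a$ and every test function $f$ on $\R^{d-1}$,
\[
\E_a|f-\E_af|\le B\,\E_a\|\nabla f\|,\qquad\text{where } B=2e^8(4+2/\sqrt\beta).
\]
\end{lemma}
\noindent The reason is that $U(a,\cdot)$ is only mildly non-convex at distances below $4$, and is strongly convex at larger scales. Conditions of this kind are familiar from reflection coupling~\cite{CW,Eb}.

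\begin{lemma}\label{lem:unimodal}
On $(0,\infty)$, the derivative $p_0'$ changes sign at most once, and only from positive to negative.
\end{lemma}
\noindent This property is also stated in Lemma~3 of~\cite{Mou}. It is deduced there from the claim that $\partial_aU_0(\rho,z)=0$ for all $z$. That claim fails for $\rho>0$, since equation~\eqref{eq:stein} below gives $\partial_aU_0(\rho,z)\to\beta\rho$ as $\|z\|\to\infty$. We therefore give a different argument. Its starting point, a reduction to two variables, is standard in analyses of the EM algorithm~\cite{XHM,WZ}.

\begin{lemma}\label{lem:marginal}
Under condition~\eqref{eq:n}, with probability at least $1-\delta$, the event $\Ev$ holds and
\[
\sup_{0\le a\le R}\Big|\log\frac{p(a)}{p_0(a)}\Big|\le3+\tfrac14\log(1+\beta).
\]
\end{lemma}
\noindent Lemmas~\ref{lem:hardy}--\ref{lem:marginal} are proved in Section~\ref{sec:pf-geometry}. Both theorems hold on the event of Lemma~\ref{lem:marginal}.

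\section{Conductance and spectral gap of RMRW}\label{sec:conductance}

Let $\eta=1/(\beta m)$ with $m\ge d$. The first result holds for every data set.

\begin{lemma}\label{lem:overlap}
From every state, the proposal is accepted with probability at least $0.3$. If $\|x-y\|\le\sqrt\eta/4$, then $P(x,S^c)+P(y,S)\ge0.2$ for every Borel set $S$.
\end{lemma}

\begin{proposition}\label{prop:gap}
If~\eqref{eq:iso} holds, then every even $f\in L^2(\pi)$ with $\E_\pi f=0$ satisfies
\[
\|Pf\|_{L^2(\pi)}\le(1-\gamma)\|f\|_{L^2(\pi)},\qquad\text{where }\gamma=\frac{c}{(1+\beta)^4R^4m}\le0.1 .
\]
\end{proposition}
\noindent Both results are proved in Section~\ref{sec:pf-mixing}.

\section{Proofs}\label{sec:proofs}

We use the following classical facts.
\begin{itemize}
\item \emph{Gaussian concentration} \cite[Theorems 2.26 and 6.1]{Wai}. If $G$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\E e^{\lambda(G-\E G)}\le e^{\lambda^2L^2/2}$ for all $\lambda\in\R$. The operator norm of an $n\times d$ standard Gaussian matrix exceeds $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$.
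\item \emph{Localization} (\cite{LS}; \cite[Lemma 2.1]{KLS}). Let $g_1,g_2$ be continuous integrable functions on $\R^k$ with positive integrals. Then there are $x,y\in\R^k$ and an affine function $\ell$, positive on $(0,1)$, such that $\int_0^1g_j((1-t)x+ty)\,\ell(t)^{k-1}dt>0$ for $j=1,2$.
\item \emph{Cheeger's inequality} \cite{LaS}. Let a kernel $P$ be reversible with respect to $\pi$, and suppose that $\int_SP(x,S^c)\,d\pi\ge\Phi\min\{\pi(S),\pi(S^c)\}$ for all measurable $S$. Then $\E_\pi[fPf]\le(1-\Phi^2/8)\,\E_\pi f^2$ for all $f\in L^2(\pi)$ with mean zero.
\end{itemize}

\subsection{Proofs of the isoperimetric results}\label{sec:pf-geometry}

\subsubsection{Proof of Lemma~\ref{lem:hardy}}

By Fubini's theorem, $\int_{t>t_0}|g(t)-g(t_0)|\,w(t)\,dt\le\int_{s>t_0}|g'(s)|\int_{t>s}w(t)\,dt\,ds$. By~\eqref{eq:decay}, the inner integral is at most $K(r+2/\sqrt\beta)\,w(s)$. The range $t<t_0$ is symmetric. \qed

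\subsubsection{Proof of Lemma~\ref{lem:cond}}

We may assume that $d\ge2$ and $\E_af=0$, so that $\E_af_+=\E_af_-=\frac12\E_a|f|$. If the claim fails, then both functions $(f_\pm-\frac B2\|\nabla f\|)e^{-U(a,\cdot)}$ have positive integral, and we apply localization to them. The resulting segment is not a single point, because $f_+$ and $f_-$ are never both positive. Parametrizing it by arc length as $z(t)$, we obtain
\begin{equation}\label{eq:needle}
\int f_\pm(z(t))\,w(t)\,dt>\frac B2\int\|\nabla f(z(t))\|\,w(t)\,dt,\qquad w(t)=\ell(t)^{d-2}e^{-U(a,z(t))},
\end{equation}
with $\ell$ affine. We discard any endpoint at which $w$ vanishes.

Let $t_0$ maximize $w$, and put $V=-\log w$. For $t>t_0$ we have $V'(t_0)\ge0$, so convexity of $-\log\ell$ and the last two bounds in~\eqref{eq:derivs} give
\[
V'(t)\ge V'(t)-V'(t_0)\ge\max\{-(t-t_0),\ \beta(t-t_0-4)\}.
\]
Use the first term when $t-t_0\le4$ and the second otherwise. Integrating yields
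\[
V(t)-V(s)\ge-8+\tfrac\beta2(t-s-4)_+^2\qquad\text{for }t_0\le s\le t.
\]
The same argument applies to the left of $t_0$, so~\eqref{eq:decay} holds with $K=e^8$ and $r=4$. One of $f_+$ and $f_-$ vanishes at $z(t_0)$. For that function, Lemma~\ref{lem:hardy} contradicts~\eqref{eq:needle}. \qed

\subsubsection{Proof of Lemma~\ref{lem:unimodal}}

Let $Y\sim\N(\rho,1)$ and $Z\sim\N(0,1)$ be independent. Then $U_0(a,z)=\beta u(a,\|z\|)$, where $u(a,b)=\frac12(a^2+b^2)-\E\log\cosh(aY+bZ)$. For $a>0$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\partial_au=a(q-h),\qquad\partial_bu=bq,
\end{equation}
where $q=1-\E\sech^2(aY+bZ)>0$ and $h=(\rho/a)\,\E\tanh(aY+bZ)$. We claim that
\begin{equation}\label{eq:mono}
q\text{ increases in }a,\qquad h\ge0\text{ decreases in }a,\qquad bh\text{ increases in }b.
\end{equation}
To see this, let $k_b(x)=\E\sech^2(x+bZ)$. This function is even and decreasing in $|x|$, because it is a mixture of the functions $x\mapsto\Prob(|x+bZ|\le s)$. Moreover, $bk_b(x)=\int\sech^2(y)\,\varphi((y-x)/b)\,dy$ increases in $b$. Since $\E\tanh(x+bZ)=x\int_0^1k_b(tx)\,dt$, we have
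\[
q=1-\E k_b(aY),\qquad h=\rho\int_0^\infty\!\!\int_0^1k_b(tay)\,y\,\big(\varphi(y-\rho)-\varphi(y+\rho)\big)\,dt\,dy .
\]
The weight multiplying $k_b$ is nonnegative, which proves~\eqref{eq:mono}.

If $d=1$, then $-p_0'/p_0=\beta a(q-h)$ with $b=0$, and $q-h$ is increasing, as required. For $d\ge2$, set
\[
w_a(b)=e^{-\beta(u(a,b)-u(a,0))}=\exp\Big(-\beta\int_0^bs\,q(a,s)\,ds\Big).
\]
For $a<a'$, the ratio $w_{a'}/w_a$ is at most one and decreases in $b$, by~\eqref{eq:mono}. In polar coordinates, \eqref{eq:stein} shows that $p_0'(a)$ is a positive multiple of $J(a)-I(a)$, where
\[
J(a)=\beta\int_0^\infty h\,w_a\,b^{d-2}\,db,\qquad I(a)=\beta\int_0^\infty q\,w_a\,b^{d-2}\,db=-\int_0^\infty w_a'(b)\,b^{d-3}\,db .
\]
It suffices to show that $J/I$ is decreasing. Since $w_a$ has a Gaussian tail and $w_a(b)=1-O(b^2)$ near zero, integration by parts gives
\[
I(a)=\begin{cases}\int_0^\infty(1-w_a)\,b^{-2}\,db,&d=2,\\ 1,&d=3,\\ (d-3)\int_0^\infty w_a\,b^{d-4}\,db,&d\ge4.\end{cases}
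\]
For $d=2,3$, we see that $I$ increases while $J$ decreases. For $d\ge4$, the ratio $J/I$ is $\beta/(d-3)$ times the mean of $b^2h(a,b)$ under the probability density proportional to $w_a(b)\,b^{d-4}$. This law decreases stochastically in $a$, because its likelihood ratios are monotone. The function $b^2h$ increases in $b$ and decreases in $a$, so its mean decreases in $a$. \qed

\subsubsection{Proof of Lemma~\ref{lem:marginal}}

Condition~\eqref{eq:n} implies $\sqrt d+\sqrt{2\log(2/\delta)}\le\sqrt n/(3+3\beta)$, so the operator norm bound gives $\Prob(\Ev)\ge1-\delta/2$. On $\Ev$, integration by parts and~\eqref{eq:derivs} yield
\[
d-1=\E_a[z^\top\nabla_zU]\ge\beta\,\E_a\big[\|z\|^2-2\|z\|\big]\ge\beta\big(\tfrac12\E_a\|z\|^2-2\big).
\]
Let $M^2=8+4d/\beta$. By Markov's inequality, the ball $\{\|z\|\le M\}$ carries at least half of the integral defining $p(a)$, and likewise for $p_0(a)$. Let $\nu_a$ be the non-random probability measure on this ball with density proportional to $e^{-U_0(a,\cdot)}$. Then on $\Ev$,
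\[
\Big|\log\frac{p(a)}{p_0(a)}-\log W(a)\Big|\le\log2,\qquad\text{where }W(a)=\int e^{U_0-U}\,d\nu_a .
\]

Fix $a\in[0,R]$. For each $z$ in the ball, $(U_0-U)(a,z)$ is a centered $\sigma$-Lipschitz function of $(\xi_1,\dots,\xi_n)$, with $\sigma^2=\beta^2(R^2+M^2)/n$. For $|\lambda|\ge1$ the map $x\mapsto x^\lambda$ is convex on $(0,\infty)$, so
\[
\E\,W(a)^\lambda\le\int\E\,e^{\lambda(U_0-U)}\,d\nu_a\le e^{\lambda^2\sigma^2/2}.
\]
Condition~\eqref{eq:n} gives $\sigma^{-2}\ge4\log(2R/\delta)\ge4$. Taking $t=1+\frac14\log(1+\beta)$ and $\lambda=\pm t/\sigma^2$, we obtain
\[
\Prob\big(|\log W(a)|>t\big)\le2e^{-t^2/(2\sigma^2)}\le\frac{\delta}{2(1+\beta)R^2}.
\]
Divide $[0,R]$ into $\lceil\beta R^2\rceil\le(1+\beta)R^2$ equal intervals. With probability at least $1-\delta$, the event $\Ev$ holds and $|\log W|\le t$ at every midpoint. Finally,
\begin{equation}\label{eq:logp}
(\log p)'(a)=-\beta a+\beta\,\E_a[\partial_aF],
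\end{equation}
and similarly for $p_0$. Hence $\log(p/p_0)$ is $2\beta R$-Lipschitz, and on each interval it is within $1$ of its value at the midpoint. \qed

\subsubsection{Proof of Theorem~\ref{thm:iso}}\label{sec:pf-iso}

We work on the event of Lemma~\ref{lem:marginal}. By Lemma~\ref{lem:unimodal}, there is $a_*\in[0,R]$ such that $p_0$ increases on $[0,a_*]$ and decreases on $[a_*,R]$. Therefore $p(t)\le Kp(s)$, with $K=e^6\sqrt{1+\beta}$, whenever $t\in[0,R]$ and $s$ lies between $a_*$ and $t$. For $R\le s\le t$, equations~\eqref{eq:derivs} and~\eqref{eq:logp} give $p(t)\le p(s)e^{-\beta(t-s)^2/2}$. Together, these bounds show that $p$ satisfies~\eqref{eq:decay} on $[0,\infty)$ with $t_0=a_*$ and $r=R$. Thus Lemma~\ref{lem:hardy} applies to $p$, with constant $A=K(R+2/\sqrt\beta)$.

By mollification, we may assume that $f$ is an even test function. Put $g(a)=\E_af$. Differentiating under the integral and then using Lemma~\ref{lem:cond}, we find that
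\[
|g'(a)|=\big|\E_a[\partial_af]+\beta\,\E_a[(f-g(a))\,\partial_aF]\big|\le(1+\beta RB)\,\E_a\|\nabla f\| .
\]
The $\pi$-expectation of an even function is unchanged by conditioning on $\{a\ge0\}$. Hence Lemmas~\ref{lem:cond} and~\ref{lem:hardy} give
\begin{align*}
\E_\pi|f-g(a_*)|&\le\E_\pi\big[\,|f-g(a)|+|g(a)-g(a_*)|\ \big|\ a\ge0\big]\\
&\le\big(B+A(1+\beta RB)\big)\,\E_\pi\|\nabla f\| .
\end{align*}
The left-hand side is at least $\frac12\E_\pi|f-\E_\pi f|$. It remains to note that $\sqrt\beta(A+B)\lesssim(1+\beta)R$ and $1+\beta RB\lesssim(1+\beta)R$. \qed

\subsection{Proofs of the mixing results}\label{sec:pf-mixing}

\subsubsection{Proof of Lemma~\ref{lem:overlap}}

Since $U$ is even, the acceptance probability at $x$ is $\E\,\alpha(x,x+v)$ with $v\sim\N(0,\eta I_d)$. Convexity of $F$ gives $U(x+v)+U(x-v)-2U(x)\le\beta\|v\|^2$, so one of $\alpha(x,x\pm v)$ is at least $e^{-\beta\|v\|^2/2}$. By the symmetry of $v$ and Jensen's inequality, the acceptance probability is at least $\frac12e^{-\beta\eta d/2}\ge0.3$.

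For the second claim, we may assume by symmetry that $U(x)\le U(y)$, so that $\alpha(x,\cdot)\le\alpha(y,\cdot)$. Then
\[
P(x,S^c)+P(y,S)\ge\int\alpha(x,\theta)\min\{\psi(x,\theta),\psi(y,\theta)\}\,d\theta\ge0.3-\dtv\big(\psi(x,\cdot),\psi(y,\cdot)\big).
\]
The last distance is at most $\dtv(\N(x,\eta I_d),\N(y,\eta I_d))\le0.4\|x-y\|/\sqrt\eta\le0.1$. \qed

\subsubsection{Proof of Proposition~\ref{prop:gap}}

Let $S=-S$ be a Borel set, and let $Q=\int_SP(x,S^c)\,d\pi=\int_{S^c}P(x,S)\,d\pi$. Define the symmetric sets
\[
S_1=\{x\in S:P(x,S^c)<0.1\},\qquad S_2=\{x\in S^c:P(x,S)<0.1\},\qquad S_3=(S_1\cup S_2)^c .
\]
Markov's inequality gives $\pi(S_3)\le20Q$. If $S_1$ and $S_2$ are nonempty, then by Lemma~\ref{lem:overlap} they are at distance at least $s=\sqrt\eta/4$. The even function $g=\min\{1,\operatorname{dist}(\cdot,S_1)/s\}$ equals $0$ on $S_1$ and $1$ on $S_2$, and its gradient vanishes almost everywhere on both sets. By~\eqref{eq:iso},
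\[
\min\{\pi(S_1),\pi(S_2)\}\le\E_\pi|g-\E_\pi g|\le(D/s)\,\pi(S_3).
\]
The resulting bound on the minimum is trivial if either set is empty. Consequently,
\[
\min\{\pi(S),\pi(S^c)\}\le(1+D/s)\,\pi(S_3)\lesssim(1+\beta)^2R^2\sqrt m\;Q .
\]
The kernel $P$ commutes with $x\mapsto-x$, so it induces a reversible chain on the pairs $\{x,-x\}$. Cheeger's inequality for that chain gives $\E_\pi[fPf]\le(1-\gamma)\E_\pi f^2$ for even $f$ with mean zero.

For a lower bound, drop the nonnegative contribution of rejections. As $f$ and $\pi$ are even,
\[
\E_\pi[fPf]\ge\iint f(x)f(y)\,\varphi_\eta(x-y)\min\{\pi(x),\pi(y)\}\,dx\,dy=\int_0^\infty\big\|\varphi_{\eta/2}*(f\mathbf 1_{\{\pi>t\}})\big\|_{L^2(\R^d)}^2\,dt\ge0 .
\]
Thus the self-adjoint operator $P$ has spectrum in $[0,1-\gamma]$ on the invariant subspace of even functions with mean zero. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

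We work on the event of Lemma~\ref{lem:marginal}. Fix a starting point $x$, and write $P(x,\cdot)=r\delta_x+\nu$, where $r\le0.7$ is the rejection probability. The measure $\nu$ has the even density $\psi(x,\cdot)\alpha(x,\cdot)$, so $d\nu/d\pi\le H(x):=\varphi_\eta(0)/\pi(x)$. Splitting at the first accepted move gives
\[
P^t(x,\cdot)-\pi=r^t(\delta_x-\pi)+\sum_{j=0}^{t-1}r^j\big(\nu-(1-r)\pi\big)P^{t-1-j}.
\]
The function $d\nu/d\pi-(1-r)$ is even, has mean zero, and has $L^2(\pi)$ norm at most $H(x)$. By reversibility and Proposition~\ref{prop:gap},
\begin{equation}\label{eq:tv}
\dtv(P^t(x,\cdot),\pi)\le r^t+\frac{H(x)}2\sum_{j=0}^{t-1}r^j(1-\gamma)^{t-1-j}\le\big(1+3H(x)\big)e^{-\gamma t}.
\end{equation}
Since $0\le F(\theta)\le R\|\theta\|$, we have $\frac\beta4\|\theta\|^2-\beta R^2\le U(\theta)\le\frac\beta2\|\theta\|^2$. Therefore
\[
H(x)=\varphi_\eta(0)\,e^{U(x)}\int e^{-U}\le(2m)^{d/2}\exp\big(\beta R^2+\tfrac\beta2\|x\|^2\big).
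\]
The initial point satisfies $\E e^{\|\theta^{(0)}\|^2/4}=2^{d/2}$, so $\|\theta^{(0)}\|^2\le2d+4\log(2/\eps)$ with probability at least $1-\eps/2$. For such starting points, the right-hand side of~\eqref{eq:tv} is at most $\eps/2$ once
\[
t\ge C\gamma^{-1}(1+\beta)\Big(d\log(2m)+\rho^2+\log\frac1\eps\Big).
\]
Averaging over $\theta^{(0)}$ and substituting the value of $\gamma$ proves~\eqref{eq:T}. \qed

\section{Discussion}\label{sec:discussion}

The power posterior of a symmetric Gaussian mixture is substantially non-log-concave in only one direction, and the population model is needed only in that direction. This removes most of the technical work in~\cite{Mou}, and it is also why a sample size linear in $d$ suffices. We have not optimized the exponents. In particular, the correct power of $\beta$ lies somewhere between $1/8$ and $5$. As in~\cite{Mou}, the ordinary posterior $\beta=n$ is not covered, since our bound on the conditional curvature requires $n\gtrsim\beta^2d$.

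\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

For $d=1$ and $\theta_0=0$, equation~\eqref{eq:stein} reads $U_0'(a)=\beta a\,\E\tanh^2(aZ)$. Hence $U_0(a)$ is within constant factors of $\beta\min\{a^4,a^2\}$. Rescaling $a$ by $\beta^{-1/4}$ shows that, for $\beta\ge1$ and a suitable $\tau=C\beta^{-1/4}$, the interval $[-\tau,\tau]$ carries at least $9/10$ of $\int e^{-U_0}$. Take $\beta$ so large that $\tau\le1/4$.

Almost surely, $U\to U_0$ almost everywhere as $n\to\infty$, and eventually $F(a)\le|a|\cdot\frac1n\sum_i|X_i|\le|a|$ for all $a$. By dominated convergence, $\pi([-\tau,\tau])\ge3/4$ for all large $n$. If $t=T(1/4)$ is finite, it follows that $\Prob(|\theta^{(t)}|\le\tau)\ge1/2$, where the probability is over the chain.

We bound this probability in two ways. First, $\theta^{(t)}$ is either the initial point or one of $t$ proposals, each of which has conditional density at most $1/(2\sqrt\eta)$. This gives the bound $\tau+t\tau/\sqrt\eta$. Second, $|\theta^{(t)}|\ge|\theta^{(0)}|-\sqrt\eta\sum_{j\le t}|Z_j|$, where the standard Gaussian increments $Z_j$ are independent of $\theta^{(0)}$. Since $\Prob(|\theta^{(0)}|\le s)\le s$, this gives the bound $\tau+t\sqrt\eta$. Thus both $t\tau/\sqrt\eta$ and $t\sqrt\eta$ are at least $1/4$. Multiplying them yields $t\ge1/(4\sqrt\tau)=c\beta^{1/8}$. \qed

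\end{document}
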